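# The subgradient rate is optimal for matrix-free regression with general semidefinite penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many structured penalties have the form $\Psi(C\beta)$, where $\Psi$ is an explicitly described seminorm and $C$ is a matrix. Smoothing improves the $O(1/\varepsilon^2)$ complexity of the subgradient method to $O(1/\varepsilon)$, with a constant that depends on the size of the penalty. We show that in general this constant must cancel the entire gain. Let $L$ bound the Lipschitz constant of the penalty and let $R$ bound the norm of the solution. We construct a seminorm $\Psi$, given by an explicit semidefinite program of size polynomial in $LR/\varepsilon$, for which every method that accesses $C$ through matrix–vector products needs order $(LR/\varepsilon)^2$ products. The method may be randomized, knows $\Psi$ completely and has unlimited computing power. The same bound holds for a penalty given by a dynamic program, and hence by a linear program, of quasi-polynomial size. The proof uses error-correcting codes to hide a hard black-box problem inside a fully described penalty.

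**Key words:** structured sparsity, smoothing, proximal operator, lower bounds, semidefinite programming.

## 1. Introduction

Prior knowledge about regression coefficients is commonly expressed by a nonsmooth convex penalty. If the penalty is a black box that returns subgradients, accuracy $\varepsilon$ requires order $1/\varepsilon^2$ iterations in high dimension [Nemirovski and Yudin (1983)]. Nesterov (2005) observed that an explicit description of the function allows it to be smoothed and then minimized in $O(1/\varepsilon)$ iterations. The principle that known structure overcomes black-box bounds has guided the field since; see Gasnikov et al. (2026).

Chen et al. (2012) built their smoothing proximal gradient (SPG) method on this principle. They wrote the overlapping group lasso and the graph-guided fused lasso in the common form $\max_{\alpha\in\mathcal Q}\alpha^TC\beta$ and obtained one $O(1/\varepsilon)$ algorithm for both. They asked whether a method of such generality could reach $O(1/\sqrt\varepsilon)$, and noted that this rate is available when the design has full column rank.

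There is a more basic question. The subgradient bound depends only on the Lipschitz constant of the penalty, whereas the smoothing bound also depends on its size. For several important penalties, a good smoothing function reduces that dependence to a logarithm. Can this be done for every penalty with a short convex description?

We prove that it cannot. The lower bound has four features.

(a) It equals the black-box bound up to an absolute constant, so complete knowledge of $\Psi$ gives no speed-up.

(b) The seminorm $\Psi$ has an explicit semidefinite description of polynomial size, so it is within reach of interior-point methods.

(c) It covers every randomized method that uses $C$ through products with $C$ and $C^T$, including adaptive smoothing, preconditioning and sketching. It also bounds the number of rounds when the total number of products is any prescribed polynomial.

(d) It holds for the identity design, where the problem is to evaluate a proximal operator.

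The hard penalties are constructed for this purpose. We claim no lower bound for the group or fused lasso themselves.

Section 2 describes the model. Section 3 presents the theorem and the construction, and Section 4 compares them with earlier work. Section 5 treats dynamic and linear programs, and Section 6 concludes. Proofs are in the Appendix.

## 2. Background: Regression with explicitly described penalties

Consider
$$
\min_{\beta\in\mathbb R^J} f(\beta)\equiv\tfrac12\|y-X\beta\|^2+\Omega(\beta),\qquad \Omega(\beta)=\Psi(C\beta),\tag{2.1}
$$
where $C\in\mathbb R^{m\times J}$, $\Psi$ is a seminorm and $\|\cdot\|$ is the Euclidean norm. We write $\beta^*$ for a minimizer, $R$ for a bound on $\|\beta^*\|$, and $L$ for a bound on the Lipschitz constant of $\Omega$.

**Definition 1.** A *matrix-free method* is given $X$, $y$ and $\Psi$. In each *round* it chooses a batch of *column queries* $\beta$ and *row queries* $\alpha$, and receives the exact products $C\beta$ and $C^T\alpha$. Its queries and its output $\widehat\beta$ are arbitrary measurable functions of earlier answers and a random seed.

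All computations involving only $\Psi$ are free. These include proximal operators in any metric and smoothed maximizations with any smoothing function. An iteration of SPG or of the subgradient method uses two products.

**Definition 2.** The seminorm $\Psi$ has *semidefinite size* at most $S$ if
$$
\Psi(a)=\min_w\ \lambda_{\max}\big(\mathcal A(a)+\mathcal B(w)\big)\tag{2.2}
$$
for linear maps $\mathcal A,\mathcal B$ into symmetric matrices of order at most $S$.

The vector $w$ is a latent variable, as in the latent group lasso or an infimal convolution. When it is absent, entropy smoothing solves (2.1) with
$$
O\big(1+\|X\|R/\sqrt\varepsilon+\sqrt{\log S}\,LR/\varepsilon\big)\tag{2.3}
$$
products [Nesterov (2007)].

## 3. A penalty that cannot be accelerated

### 3.1. Convergence rate and size

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $T\ge1$ and $n\ge\max(T,2)$ be integers. There are an explicit seminorm $\Psi$ of semidefinite size at most $n^c$, and dimensions $m,J\le n^c$, such that the following holds for $X=I$ and $y=e_1$.*

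*For every matrix-free method with at most $T$ rounds and $n$ products in total, there is a matrix $C$ for which $\Omega$ is $3$-Lipschitz, $\|\beta^*\|\le2/\sqrt T$, and*
$$
f(\widehat\beta)-f(\beta^*)\ge\frac1{40T}
$$
*with probability at least $0.9$.*

**Corollary 1.** *Parts (i) and (ii) refer to the seminorm and methods of Theorem 1. They hold with probability at least $0.9$ on a worst-case instance.*

(i) *For any prescribed $L,R>0$, with $X$ a suitable multiple of $I$, the error is at least $LR/(240\sqrt T)$.*

(ii) *For any prescribed $L,\kappa>0$, with $X=\sqrt\kappa\,I$, the error is at least $L^2/(360\kappa T)$.*

(iii) *Let $0<\delta\le2$. Suppose that a matrix-free method reaches accuracy $\varepsilon$, with probability at least $1/2$, on every problem of semidefinite size at most $S$, using at most*
$$
K(S)\big(1+\|X\|R/\sqrt\varepsilon+LR/\varepsilon\big)^{2-\delta}
$$
*products. Then $K(S)\ge c'S^{\delta/(2c)}$ for large $S$, where $c'>0$ is absolute.*

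**Remark 1.** The bound is tight. For $X=I$, the solution lies within distance $L$ of $y$, and subgradients of $f$ on that ball have norm at most $2L$. The projected subgradient method with weighted averaging therefore has error $O(L^2/T)$ after $T$ products [Lacoste-Julien, Schmidt and Bach (2012)].

### 3.2. Penalties built from fingerprints

By enlarging $n$, we may assume that it exceeds a sufficiently large absolute constant, that $H\equiv T+1\le n$, and that the method uses fewer than $n$ products. Set
$$
k=n^8,\qquad B=kn,\qquad q=\text{the power of two in }[n^{50},2n^{50}).
$$
A *string* is $z=(z_1,\dots,z_T)$ with blocks $z_t\in\{0,1\}^B$. It has $D=TB$ bits.

Let $\mathcal R$ and $\mathcal W$ be finite sets with $q\le M\equiv|\mathcal R|\le2^n$ and $|\mathcal W|\le2^n$. For $1\le t\le T$ and $r\in\mathcal R$, the *fingerprint* of $z$ is a pair
$$
\Lambda_{t,r}(z)=\big(w_{t,r}(z_{<t}),\ \ell_r(z_t)\big).
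$$
The maps $w_{t,r}$ take values in $\mathcal W$ and will be chosen later.

To define $\ell_r$, identify $\mathcal R$ with a subset of the field $\mathbb F_{2^n}$. Read $z_t$ as a polynomial of degree less than $k$ over this field, and keep the first $\log_2q$ bits of its value at $r$. Three properties follow.

- Each $\ell_r$ is linear over $\mathbb F_2$.
- For uniform $z_t$, the values $(\ell_r(z_t))_r$ are uniform and $k$-wise independent.
- Adding a suitable constant polynomial changes $\ell_r(z_t)$ for every $r$.

Let $\phi_t(z)$ be the unit vector indexed by triples $(r,w,\ell)$ with entries
$$
\phi_t(z)(r,w,\ell)=M^{-1/2}\,\mathbf 1\{\Lambda_{t,r}(z)=(w,\ell)\}.
$$
Put $\phi_0=1$ and $\phi=(\phi_0,\dots,\phi_T)\in\mathbb R^m$. A single block is regarded as a vector in $\mathbb R^m$ by padding with zeros.

**Definition 3.** A compact convex set $\mathcal Q\subset\mathbb R^m$ is a *fingerprint body* if:

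(Q1) $\phi(z)\in\mathcal Q$ for every string $z$.

(Q2) Every $x\in\mathcal Q$ satisfies $x\ge0$, $x_0=1$ and $\sum_{w,\ell}x_t(r,w,\ell)=M^{-1/2}$ for all $t\ge1$ and $r$.

(Q3) For every string $z$ and every $x\in\mathcal Q$, the numbers $p_t=\phi_t(z)^Tx$ satisfy $p_t\le p_{t-1}+n^{-3}$ for $1\le t\le T$.

The associated seminorm is $\Psi(a)=\max_{x\in\mathcal Q}|a^Tx|$.

By (Q2), $p_0=1$ and $0\le p_t\le1$. One can think of $p_t$ as the probability that $x$ agrees with $z$ through block $t$. Condition (Q3) says that agreement, once lost, can hardly be regained.

### 3.3. The hard matrix

Set $J=Mn^2$ and $\sigma=n^{-2}J^{-1/2}$. Draw independently a uniform string $z$, vectors $u_1,\dots,u_H\sim N(0,I_J/J)$, and an $m\times J$ matrix $W$ with independent $N(0,\sigma^2)$ entries. Put $u_0=y=e_1$ and
$$
v_0=\phi_0,\qquad v_t=\phi_t(z)-\mathbb E[\phi_t(z)\mid z_{<t}],
$$
$$
d_0=u_0+u_1,\qquad d_t=u_{t+1}-u_t\qquad(1\le t\le T).
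$$
The matrix is
$$
C=C_0+W,\qquad C_0=\sum_{t=0}^Tv_td_t^T.\tag{3.1}
$$

With $p_H=0$, we will show that uniformly over $x\in\mathcal Q$,
$$
C^Tx\approx u_0+\sum_{t=1}^H(p_{t-1}-p_t)u_t.\tag{3.2}
$$
By (Q3), the coefficients almost form a probability vector. Thus $\Omega(\beta)$ is close to $\max_t|(u_0+u_t)^T\beta|$, a version of the classical hard function for subgradient methods. The next two propositions hold for every fingerprint body.

**Proposition 1.** *With probability at least $0.99$, $\Omega$ is $3$-Lipschitz, $\|\beta^*\|\le2/\sqrt H$, and every $\beta$ with $|u_H^T\beta|\le\|\beta\|/n$ satisfies $f(\beta)-f(\beta^*)\ge1/(20H)$.*

**Proposition 2.** *Every matrix-free method with at most $T$ rounds and fewer than $n$ products satisfies $|u_H^T\widehat\beta|\le\|\widehat\beta\|/n$ with probability at least $0.99$.*

The idea behind Proposition 2 is that the method must discover $u_1,v_1,u_2,v_2,\dots$ in order. Without $W$, one random product would expose all the fingerprints. The noise prevents this while barely changing $\Omega$.

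### 3.4. A fingerprint body of polynomial size

Condition (Q3) consists of exponentially many inequalities. We derive all of them from one small semidefinite constraint.

*The code.* Take an explicit simple $\Delta$-regular graph on $V$ vertices, with $\Delta\ge4$ constant and $D\le V\le D^{O(1)}$, whose normalized adjacency matrix $A$ has all nontrivial eigenvalues in $[-1/20,1/20]$. Nonbipartite Ramanujan graphs of large constant degree suffice [Lubotzky, Phillips and Sarnak (1988)].

Label the edges by elements of a fixed field of characteristic two and size at least $\Delta$. Require the $\Delta$ labels at each vertex, called its *view*, to form a Reed–Solomon codeword of dimension $\Delta-\lfloor\Delta/4\rfloor$. This is an expander code [Tanner (1981), Sipser and Spielman (1996)]. Distinct views at a vertex differ on at least $\Delta/4$ edges.

The code has dimension at least $V\Delta/2-V\Delta/4\ge D$. We can therefore encode $D$ bits by an $\mathbb F_2$-linear map so that each bit appears as an edge label.

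*The fingerprints.* Let $\mathcal R$ be the set of walks with $2h$ steps. Choose $h=O(\log n)$ large enough that
$$
M=V\Delta^{2h}\ge q,\qquad DV(0.93)^h\le n^{-3}.\tag{3.3}
$$
Encode $z_{<t}$, padded with zeros, and let $w_{t,r}$ list the views along the walk $r$. Both $M$ and $|\mathcal W|$ are polynomial in $n$.

*The body.* For a variable string $\zeta$, write $\zeta[i]$ for its $i$th bit and $\zeta^{\le i}$ for the string with all later bits set to zero. A *window* is one of the following maps:

1. $\zeta\mapsto(\Lambda_{t,r}(\zeta^{\le i}),\zeta[i])$, for some $t,r,i$.
2. The views at one vertex and all its neighbors in the encoding of $\zeta_{<t}$, for some $t$.

There are $n^{O(1)}$ windows. Each is $\mathbb F_2$-linear and has $O(\log n)$ output bits. Let $\mathcal V_j$ be the span of the real functions of $\zeta$ that depend on at most $j$ windows.

A *pseudo-expectation* is a linear functional $\widetilde{\mathbb E}$ on the span of products of two elements of $\mathcal V_3$, such that $\widetilde{\mathbb E}1=1$ and $\widetilde{\mathbb E}g^2\ge0$ for all $g\in\mathcal V_3$. Define
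$$
\mathcal Q=\{\widetilde{\mathbb E}\phi:\widetilde{\mathbb E}\text{ is a pseudo-expectation}\}.\tag{3.4}
$$

**Proposition 3.** *The set (3.4) is a fingerprint body, and its seminorm has semidefinite size $n^{O(1)}$.*

### 3.5. Summary and discussion

Theorem 1 is consistent with the convergence theorem for SPG, whose constant depends on the size of the problem. Indeed, smoothing with the John ellipsoid of the dual ball always gives (2.3) with $\sqrt m$ in place of $\sqrt{\log S}$. Corollary 1(iii) shows that a polynomial factor is unavoidable once latent variables are allowed, even though the method can minimize over them exactly and for free.

Corollary 1(ii) addresses the full-rank case. With constants depending only on $L$ and $\kappa$, the optimal complexity there is of order $1/\varepsilon$ rather than $1/\sqrt\varepsilon$.

## 4. Related work

### 4.1. Lower bounds for structured problems

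Table 1 summarizes the closest results for minimizing $\Psi(C\beta-b)$ over the unit ball when $L=1$. Problem (2.1) is the penalized counterpart.

**Table 1.** *Number of products needed for accuracy $\varepsilon$*

| Known seminorm | Complexity | Reference |
|---|---|---|
| $\ell_\infty$ norm | $\widetilde O(\varepsilon^{-2/3})$ | Karmarkar, O'Carroll and Sidford (2026) |
| $\ell_2$ norm | $\Theta(\varepsilon^{-1})$, deterministic methods | Nemirovski (1992) |
| Spectral norm of order $S$ | $O(\sqrt{\log S}\,\varepsilon^{-1})$ | Nesterov (2007) |
| Worst case of (2.2), $S=\varepsilon^{-O(1)}$, in problem (2.1) | $\Theta(\varepsilon^{-2})$, randomized methods | This paper |

Ouyang and Xu (2021) prove lower bounds of order $1/\varepsilon$ for bilinear saddle-point problems, which show that smoothing is optimal in its usual setting. Kornowski and Shamir (2025) and Wu and Fang (2026) give lower bounds for games over simplices, where the complexity is smaller still.

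Classical bounds of order $1/\varepsilon^2$, including the parallel bounds of Bubeck et al. (2019), hide the whole nonsmooth function behind an oracle. Lower bounds for conditional gradient methods similarly restrict access to the feasible set [Jaggi (2013)]. In Theorem 1, all the nonlinear structure is public.

### 4.2. Sources of the techniques

The chain of hidden directions comes from Nemirovski and Yudin (1983). Gaussian conditioning for matrix–vector queries follows Simchowitz, El Alaoui and Recht (2018). Amplification by expander walks is due to Ajtai, Komlós and Szemerédi (1987).

The body (3.4) is a sparse moment relaxation in the sense of Lasserre (2001). Sum-of-squares certificates for the distance of expander codes were used for list decoding by Jeronimo, Srivastava and Tulsiani (2023). Section 5 uses the polynomial checking idea of Lund et al. (1992). Our contribution is the notion of a fingerprint body, its small realizations, and the reduction from such a body to a lower bound.

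## 5. Extension to dynamic and linear programs

Dynamic programs are natural candidates for smoothing, since each maximum can be replaced by a soft maximum [Mensch and Blondel (2018)]. By a *dynamic program of size $S$* we mean a computation that starts from linear functions of $a$ and performs $S$ operations. Each operation is a maximum or a nonnegative linear combination of two earlier values. The epigraph of the result is described by a linear program with $O(S)$ inequalities.

**Theorem 2.** *Theorem 1 also holds with $\Psi$ computed by an explicit dynamic program, with its size and the dimensions $m,J$ bounded by $n^{O(\log n)}$.*

In particular, no bound of the form in Corollary 1(iii) with polylogarithmic $K(S)$ holds for penalties given by dynamic or linear programs of size $S$.

## 6. Conclusions and future work

A polynomial-size convex description of a penalty does not by itself allow matrix-free methods to improve on the subgradient rate. Any general acceleration theorem must use a further property of the penalty or pay a polynomial factor in its size.

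We do not know whether Theorem 2 can be achieved with a linear program of polynomial size. We have also not optimized the exponent $c$, which is large. Its best value would determine how large a penalty must be before smoothing stops helping.

## Appendix

### A.1. Proof of Proposition 1

Let $U=[u_0,\dots,u_H]$. Since $\mathbb E\|U^TU-I\|_F^2\le2(H+1)^2/J$, with probability $1-o(1)$,
$$
\tfrac12I\preceq U^TU\preceq2I.\tag{A.1}
$$
Here and below, $o(1)$ is uniform as $n\to\infty$.

The polytope defined by (Q2) has at most $(|\mathcal W|q)^{MT}\le e^J$ vertices, each of norm $\sqrt H$. For each vertex $x$, Gaussian concentration gives
$$
\Pr\{\|W^Tx\|>3\sigma\sqrt{HJ}\}\le e^{-2J}.
$$
By a union bound and convexity, $\|W^Tx\|\le3n^{-3/2}$ on all of $\mathcal Q$ with probability $1-o(1)$. Assume this event and (A.1).

By (Q2), $v_t^Tx-p_t\in[-1/q,0]$. Summing (3.1) by parts, the error in (3.2) has norm at most
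$$
\sqrt{2H}/q+3n^{-3/2}\le1/n.\tag{A.2}
$$

*Lipschitz constant.* The $H$ coefficients $p_{t-1}-p_t$ sum to one and lie in $[-n^{-3},1]$. Their squares therefore sum to at most $1+2Hn^{-3}\le2$. Hence $\|C^Tx\|\le\sqrt6+1/n\le3$ on $\mathcal Q$.

*The solution.* The penalty is the support function of $\mathcal K=\operatorname{conv}(\pm C^T\mathcal Q)$. By Moreau's decomposition,
$$
\|\beta^*\|=\operatorname{dist}(u_0,\mathcal K),\qquad f(0)-f(\beta^*)=\tfrac12\|\beta^*\|^2.
$$
By (A.1), there is a vector $\xi$ with $u_0^T\xi=1$, $u_t^T\xi=-1$ for $t\ge1$, and $\|\xi\|^2\le2(H+1)\le4H$. The right side of (3.2) is orthogonal to $\xi$. Thus $|s^T\xi|\le\|\xi\|/n$ for all $s\in\mathcal K$, and
$$
\|\beta^*\|\ge\frac1{2\sqrt H}-\frac1n\ge\frac1{3\sqrt H}.\tag{A.3}
$$

For the upper bound, obtain $z^{(t)}$ by changing block $t$ of $z$ so that every $\ell_r$ changes, and put $z^{(H)}=z$. At $x=\phi(z^{(t)})$ we have $p_j=1$ for $j<t$ and $p_t=0$. By (Q3), $p_j\le n^{-2}$ for $j>t$. So $C^Tx$ is within $2/n$ of $u_0+u_t$. Averaging over $t=1,\dots,H$ gives
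$$
\|\beta^*\|\le\sqrt{2/H}+2/n\le2/\sqrt H.
$$

*The error.* Suppose that $|u_H^T\beta|\le\|\beta\|/n$. Taking $x=\phi(z)$ and using (A.2) gives $\Omega(\beta)\ge u_0^T\beta-2\|\beta\|/n$. Therefore
$$
f(\beta)-f(0)\ge\tfrac12\|\beta\|^2-2\|\beta\|/n\ge-2/n^2.
$$
With (A.3), this yields $f(\beta)-f(\beta^*)\ge1/(18H)-2/n^2\ge1/(20H)$. ∎

### A.2. Proof of Proposition 2

We first show that noisy copies of $v_t$ are of little use. For $1\le t\le T$, let $Y_t=(Y_{t,1},\dots,Y_{t,n})$, where
$$
Y_{t,i}=2n^3v_t+Z_{t,i}
$$
and the $Z_{t,i}$ are independent standard Gaussian vectors in block $t$. Put $\gamma=n(2n^3)^2=4n^7$.

**Lemma 1.** *Condition on $z_{<t}$. The law of $Y_t$ is within total variation distance $\gamma/\sqrt q$ of pure standard Gaussian noise. Moreover, every function $\alpha(Y_t)$ with $\|\alpha\|\le1$ satisfies*
$$
\mathbb E(\alpha^Tv_t)^2\le\frac{3\gamma}{\sqrt q\,M}.
$$

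*Proof.* Let $v,v'$ be conditionally independent copies of $v_t$. Their inner product is
$$
\omega=v^Tv'=M^{-1}\sum_r(I_r-1/q),
$$
where the $I_r$ are $k$-wise independent Bernoulli variables of mean $1/q$. Thus $|\omega|\le1$ and
$$
\mathbb E\omega=0,\quad \mathbb E\omega^2\le\frac1{qM},\quad \mathbb E\omega^3\le\frac1{qM^2},\quad \mathbb E\omega^4\le\frac3{q^2M^2}+\frac1{qM^3}\le\frac1{qM^2}.
$$
If $\gamma\omega>1$, then $\sum_rI_r>M/\gamma\ge2k$. Markov's inequality for $\binom{\sum_rI_r}{k}$ bounds the probability of this event by $(2\gamma/q)^k\le e^{-k}$. Since $M\le2^n$, we have $e^{\gamma-k}\le1/(qM^2)$. We also have the pointwise bound
$$
e^{\gamma\omega}-1\le\gamma\omega+\gamma^2\omega^2+e^\gamma\mathbf 1\{\gamma\omega>1\}.\tag{A.4}
$$

Let $\mathbb E_0$ denote expectation under pure noise, and let $\mathcal L_v$ be the likelihood ratio of $Y_t$ given $v$. Then $\mathbb E_0\mathcal L_v\mathcal L_{v'}=e^{\gamma\omega}$. By (A.4), the chi-squared divergence from pure noise is $\mathbb Ee^{\gamma\omega}-1\le2\gamma^2/q$. This proves the first claim.

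By pairwise independence, $\Sigma\equiv\mathbb Evv^T$ is $1/(qM)$ times an orthogonal projection whose range contains every $v$. All the $v$ have the same norm, so $v^T\Sigma v=\operatorname{tr}\Sigma^2=\mathbb E\omega^2$. Consequently,
$$
\langle vv^T-\Sigma,\ v'v'^T-\Sigma\rangle=\omega^2-\mathbb E\omega^2.
$$
A change of measure and the Cauchy–Schwarz inequality give
$$
\begin{aligned}
\mathbb E(\alpha^Tv)^2&\le\frac1{qM}+\mathbb E_0\big\|\mathbb E_v[\mathcal L_v(vv^T-\Sigma)]\big\|_F\\
&\le\frac1{qM}+\Big(\mathbb E\big[e^{\gamma\omega}(\omega^2-\mathbb E\omega^2)\big]\Big)^{1/2}.
\end{aligned}
$$
Since $\mathbb Ee^{\gamma\omega}\ge1$, the last expectation is at most $\mathbb E[(e^{\gamma\omega}-1)\omega^2]$. By (A.4), this is at most $3\gamma^2/(qM^2)$, which proves the second claim. ∎

The proof of the proposition has four steps.

*Step 1: Reduction to fresh noise.* Order the queries within each round. By Gram–Schmidt, we may assume that the column queries are orthonormal and that the row queries are orthonormal. This requires no additional rounds.

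Let $P$ and $P'$ project onto the spans of the earlier row and column queries, respectively. Condition on $z$, $U$, the seed and the earlier answers. By induction on the number of queries, $(I-P)W(I-P')$ has the same law as it would for a fresh copy of $W$. The reason is that each answer reveals one component of a Gaussian matrix, independently of the orthogonal component.

For a new column query $\beta$, the vector $PC\beta$ is known from earlier row answers. The remainder $(I-P)C\beta$ has the law of $(I-P)(C_0\beta+\sigma g)$, with $g$ a fresh standard Gaussian vector. Row queries are symmetric. The method can therefore be simulated, in the same number of rounds, from the answers
$$
C_0\beta+\sigma g,\qquad C_0^T\alpha+\sigma g,\tag{A.5}
$$
with independent noise for each query. The simulation preserves the joint law of $(z,U,\widehat\beta)$, so it suffices to treat (A.5).

We count the normalized component of $\widehat\beta$ orthogonal to the earlier column queries, if nonzero, as an unanswered column query in round $H$.

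*Step 2: An ideal oracle.* Put $\tau=2n/\sqrt J=2n^3\sigma$. In round $j$, the ideal oracle answers a row query by
$$
\sum_{t<j}(v_t^T\alpha)d_t+\sigma g.
$$
For the $i$th column query $\beta$, let $a_t=d_t^T\beta$. In blocks $t<j$ the oracle answers $a_tv_t+\sigma g$. In blocks $t\ge j$ it answers
$$
\sigma\Big(\frac{a_t}{\tau}Y_{t,i}+\sqrt{1-a_t^2/\tau^2}\,g\Big)
$$
if $|a_t|\le\tau$, and zero otherwise.

Each $Y_{t,i}$ is used at most once. Hence, given $z$, $U$ and the past, the column answer has exactly the law in (A.5) whenever $|a_t|\le\tau$ for all $t\ge j$.

*Step 3: Queries to the ideal oracle.* Put $\theta=\sigma/n^3$. We claim that with probability $1-o(1)$, every query in every round $j$ satisfies
$$
|u_t^T\beta|\le n/\sqrt J\quad(j\le t\le H),\qquad |v_t^T\alpha|\le\theta\quad(j\le t\le T).\tag{A.6}
$$

Before round $t$, the ideal answers depend on $u_t$ only through its inner products with column queries. These queries are orthonormal. So for each column query in a round $j\le t$, we have $u_t^T\beta\sim N(0,1/J)$. The first inequality therefore fails somewhere with probability at most $2n^2e^{-n^2/2}$.

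Now fix $t$ and a query index. Let $\alpha$ be that query if it is a row query in a round $j\le t$, and zero otherwise. Then $\alpha$ is a function of $z_{<t}$, of $Y_1,\dots,Y_T$, and of variables independent of $(z,Y)$.

Replace $Y_T,Y_{T-1},\dots,Y_{t+1}$ by pure noise, in this order. When $Y_s$ is replaced, it is the only remaining variable that depends on $z_s$. By Lemma 1, each replacement changes the law of $(\alpha,v_t)$ by at most $\gamma/\sqrt q$ in total variation.

After the replacements, condition on $z_{<t}$ and all other arguments of $\alpha$ except $Y_t$. The second part of Lemma 1 applies. Since $M\theta^2=n^{-12}$,
$$
\Pr\{|v_t^T\alpha|>\theta\}\le\frac{3\gamma n^{12}+n\gamma}{\sqrt q}\le13n^{-6}.
$$
A union bound over at most $n^2$ pairs proves the claim.

*Step 4: Coupling.* Under (A.1), every $\|d_t\|\le2$. For a query satisfying (A.6), the two oracles give column answers with identical conditional laws. Their row answers are Gaussian with means differing by at most $2n\theta$, so these laws differ in total variation by at most $2n\theta/\sigma=2/n^2$.

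Couple the two runs query by query, given $z$, $U$ and the seed. They coincide and satisfy (A.6) with probability $1-o(1)-2/n$. On that event, $\widehat\beta$ lies in the span of at most $n$ orthonormal column queries, and
$$
|u_H^T\widehat\beta|\le\frac{n^{3/2}}{\sqrt J}\|\widehat\beta\|\le\|\widehat\beta\|/n.\qquad∎
$$

### A.3. Proof of Proposition 3

*Size.* The windows are $\mathbb F_2$-linear and have $O(\log n)$ bits. Hence $\mathcal V_3$ has a basis of characters $(-1)^{b\cdot\zeta}$, indexed by an explicit set $\mathcal I\subset\mathbb F_2^D$ of size $n^{O(1)}$ that contains zero.

Let $\mathcal M$ be the space of matrices indexed by $\mathcal I$ whose $(b,b')$ entry depends only on $b+b'$. Pseudo-expectations correspond exactly to positive semidefinite matrices in $\mathcal M$ with unit diagonal. Since the diagonal is constant, division by $|\mathcal I|$ turns the last condition into unit trace.

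The vector $\widetilde{\mathbb E}\phi$ is linear in this matrix. So $\mathcal Q$ is compact and convex, and for an explicit linear map $\mathcal A_0$,
$$
\max_{x\in\mathcal Q}a^Tx=\max_{\substack{\Gamma\succeq0,\ \operatorname{tr}\Gamma=1\\ \Gamma\in\mathcal M}}\langle\mathcal A_0(a),\Gamma\rangle=\min_{Z\in\mathcal M^\perp}\lambda_{\max}(\mathcal A_0(a)+Z).
$$
Duality holds with attainment because $I/|\mathcal I|$ is strictly feasible. Placing the representations for $a$ and $-a$ in two diagonal blocks gives (2.2).

*Conditions (Q1) and (Q2).* Evaluation at a string is a pseudo-expectation, which gives (Q1). Each coordinate of $\phi$ is a nonnegative function of one window, and hence a square in $\mathcal V_1$. The equalities in (Q2) hold identically for $\phi$. This gives (Q2).

*Condition (Q3).* Let $\mathcal S_j$ be the cone of sums of squares of elements of $\mathcal V_j$. We use three facts.

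- A nonnegative function of one window lies in $\mathcal S_1$.
- A positive semidefinite quadratic form in elements of $\mathcal V_1$ lies in $\mathcal S_1$.
- We have $\mathcal S_i\mathcal S_j\subset\mathcal S_{i+j}$, and $\widetilde{\mathbb E}$ is nonnegative on $\mathcal S_3$.

The case $t=1$ follows from (Q2). Fix $z$ and $t\ge2$. For a vertex $a$, let $s_a(\zeta)$ indicate that the encodings of $\zeta_{<t}$ and $z_{<t}$ have different views at $a$. Write $s=\operatorname{avg}_as_a\in\mathcal S_1$.

If $s_a=1$, at least a quarter of the neighbors $b$ of $a$ have $s_b=1$. Thus $s_a\sum_bA_{ab}s_b-s_a/4$ is a nonnegative function of one window. By the eigenvalue bound,
$$
s^2+\tfrac1{20}\operatorname{avg}_as_a^2-\operatorname{avg}_a\Big(s_a\sum_bA_{ab}s_b\Big)
$$
is a positive semidefinite quadratic form in the $s_a$. Add the average of the former functions to this form. Since $s_a^2=s_a$, we obtain
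$$
s^2-s/5\in\mathcal S_1.\tag{A.7}
$$

Next define
$$
g_0(a)=1-s_a,\qquad g_{j+1}(a)=(1-s_a)(Ag_j)(a),\qquad F_j=\operatorname{avg}_ag_j(a)^2.
$$
The value $g_j(a)$ is the fraction of $j$-step walks from $a$ along which all views agree. In particular, $g_j(a)\in\mathcal V_1$ for $j\le h$.

Fix $j<h$, and put $\bar g=\operatorname{avg}_ag_j(a)$ and $e_a=(Ag_j)(a)-\bar g$. Then
$$
\tfrac98(1-s_a)\bar g^2+9e_a^2-g_{j+1}(a)^2=\tfrac18(1-s_a)(\bar g-8e_a)^2+9s_ae_a^2\in\mathcal S_2.
$$
Average over $a$, multiply by $s$ and apply $\widetilde{\mathbb E}$ to get
$$
\widetilde{\mathbb E}[sF_{j+1}]\le\tfrac98\widetilde{\mathbb E}[s(1-s)\bar g^2]+9\,\widetilde{\mathbb E}[s\operatorname{avg}_ae_a^2].
$$
By (A.7), $\widetilde{\mathbb E}[s(1-s)\bar g^2]\le\frac45\widetilde{\mathbb E}[s\bar g^2]$. Both $F_j-\bar g^2$ and $F_j/400-\operatorname{avg}_ae_a^2$ are positive semidefinite quadratic forms in the $g_j(a)$. Therefore
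$$
\widetilde{\mathbb E}[sF_{j+1}]\le\big(\tfrac9{10}+\tfrac9{400}\big)\widetilde{\mathbb E}[sF_j].
$$
Since $1-sF_0=(s-\frac12)^2+\frac34$, we conclude that
$$
\widetilde{\mathbb E}[sF_h]\le(0.93)^h.\tag{A.8}
$$

Let $P_t(\zeta)=\phi_t(z)^T\phi_t(\zeta)$, the fraction of indices $r$ at which the $t$th fingerprints agree. Then $p_t=\widetilde{\mathbb E}P_t$. Splitting a walk at its midpoint shows that $F_h$ is the fraction of $r$ at which the components $w_{t,r}$ agree. Hence $P_{t-1}$, $1-P_{t-1}$, $1-P_t$, $F_h$ and $F_h-P_t$ all lie in $\mathcal S_1$.

It remains to compare $1-P_{t-1}$ with $s$. For $i\le(t-1)B$, put
$$
b_i=\mathbf 1\{\zeta[i]\ne z[i]\},\qquad c_{r,i}=\mathbf 1\{\Lambda_{t-1,r}(\zeta^{\le i})\ne\Lambda_{t-1,r}(z^{\le i})\},
$$
with $c_{r,0}=0$. By linearity of the fingerprint, $c_{r,i-1}+b_i-c_{r,i}$ is a nonnegative function of one window. Summing over $i$ and averaging over $r$ gives
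$$
\sum_ib_i-(1-P_{t-1})\in\mathcal S_1.
$$
Each of these bits appears in some view of the encoding of $\zeta_{<t}$, so $Vs-b_i\in\mathcal S_1$. Thus $DVs-(1-P_{t-1})\in\mathcal S_1$.

Combining these facts with (A.8) and (3.3),
$$
\begin{aligned}
p_t-p_{t-1}&=\widetilde{\mathbb E}[P_t(1-P_{t-1})]-\widetilde{\mathbb E}[P_{t-1}(1-P_t)]\\
&\le\widetilde{\mathbb E}[F_h(1-P_{t-1})]\le DV\,\widetilde{\mathbb E}[sF_h]\le n^{-3}.\qquad∎
\end{aligned}
$$

### A.4. Proofs of Theorem 1 and Corollary 1

Use the body of Proposition 3, for which $m$ and $J$ are polynomial in $n$. With probability at least $0.98$ over $C$ and the seed, the conclusions of Propositions 1 and 2 both hold. By averaging, some fixed $C$ satisfies the stated bounds and makes the error at least $1/(20H)\ge1/(40T)$ with probability at least $0.9$. This proves Theorem 1.

For the corollary, replace $f(\beta)$ by $\kappa\rho^2f(\beta/\rho)$. This is a problem of the form (2.1) with $X=\sqrt\kappa I$ and the same $\Psi$. The bounds on the Lipschitz constant, the solution norm and the error become
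$$
3\kappa\rho,\qquad 2\rho/\sqrt T,\qquad \kappa\rho^2/(40T).
$$
For (i), take $\rho=R\sqrt T/2$ and $\kappa=L/(3\rho)$. For (ii), take $\rho=L/(3\kappa)$.

For (iii), apply Theorem 1 with $n=T=\lfloor S^{1/c}\rfloor$ and $\varepsilon=1/(50T)$. The assumed number of products is $K(S)\,O(T^{1-\delta/2})$, and it must exceed $T$. ∎

### A.5. Proof of Theorem 2

It suffices to construct another fingerprint body. Let $\mathbb F$ be a prime field with $n^{15}\le|\mathbb F|\le2n^{15}$, and let $d=\lceil\log_2D\rceil$. Assign distinct points $\pi_i\in\{0,1\}^d$ to the bit positions. Let $\chi_i$ be the multilinear polynomial that equals one at $\pi_i$ and zero elsewhere on $\{0,1\}^d$. Define
$$
\Pi_i^z=\sum_{j\le i}z[j]\chi_j,\qquad \mathcal R=\mathbb F^d,\qquad \mathcal W=\mathbb F,\qquad w_{t,r}(z_{<t})=\Pi^z_{(t-1)B}(r).
$$
Then $q\le M=n^{O(\log n)}\le2^n$.

Consider the following finite-horizon Markov decision process. It maintains a *claim* $(r_i,w_i)$, starting with $r_0$ uniform and $w_0=0$. Step $i=1,\dots,D$ has three moves.

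1. Chance draws a uniform $a\in\mathbb F^d$, defining the curve
$$c(\lambda)=(1-\lambda)r_{i-1}+\lambda\pi_i+\lambda(1-\lambda)a.$$
2. The controller chooses a polynomial $g$ of degree at most $2d$ such that $g(1)\in\{0,1\}$ and $g(0)-g(1)\chi_i(r_{i-1})=w_{i-1}$. We call $g(1)$ the *declared bit*.
3. Chance draws a uniform $\lambda\in\mathbb F\setminus\{0,1\}$, and the claim becomes $(r_i,w_i)=(c(\lambda),g(\lambda))$.

At the start of each block, the current claim $(r,w)$ is copied into a register. During the block, the register accumulates $\ell_r$ of the declared bits, which is possible because $\ell_r$ is linear. Let $x_t$ be $\sqrt M$ times the law of the register at the end of block $t$, and put $x_0=1$. Let $\mathcal Q$ be the set of vectors $x$ produced by randomized policies. It is a linear image of the occupancy polytope, and so is compact and convex.

The policy $g=\Pi_i^z\circ c$ produces $\phi(z)$, which gives (Q1). Every $r_i$ is uniform regardless of the policy, which gives (Q2).

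For (Q3), fix $z$ and call the $i$th claim *true* if $w_i=\Pi_i^z(r_i)$. If claim $i-1$ is false, or if the declared bit differs from $z[i]$, then $g\ne\Pi_i^z\circ c$. In either case, claim $i$ is true with conditional probability at most $2d/(|\mathbb F|-2)$.

The number $p_t$ is the probability that register $t$ agrees with the fingerprint of $z$. If register $t-1$ disagrees, then block $t-1$ began with a false claim or contained a wrong declared bit. If register $t$ agrees, then block $t-1$ ended with a true claim. A union bound over that block gives
$$
p_t-p_{t-1}\le\frac{2dB}{|\mathbb F|-2}\le n^{-3}.
$$

The process has $n^{O(\log n)}$ states and actions. Backward induction computes the support function of $\mathcal Q$ by maxima and nonnegative linear combinations. Two copies and one further maximum compute $\Psi$. Propositions 1 and 2 now apply as in Section A.4. ∎
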